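\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}

\title{Extreme Determinants of Upper Hessenberg Bohemian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the upper Hessenberg matrices of order $n\ge3$ with subdiagonal entries $1$ and upper triangular entries in a real interval $[\alpha,\beta]$. We find their maximum absolute determinant for every such interval. When $\alpha\le1$, which includes all intervals containing zero, we find both the largest and the smallest determinant. Other nonzero constant subdiagonals reduce to this setting by scaling. For entries in $[0,t]$ and any subdiagonal $s>0$ we also list all matrices of maximum absolute determinant, which answers the eight questions raised by Keating and Kele\c{s}.
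\end{abstract}

\noindent\textbf{Key words.} Upper Hessenberg, Bohemian matrix, extreme determinant, linear recurrence.

\noindent\textbf{AMS subject classifications.} 11C20, 15A15, 15B36.

\section{Introduction}

A family of matrices is Bohemian if its entries come from a fixed finite set, called the population. Upper Hessenberg families have received particular attention \cite{Chan}, and one of the basic questions about them is how large the determinant can be. For unit subdiagonal, Ching \cite{Ching} answered it for the population $\{0,1\}$, and Fasi and Negri Porzio \cite{FNP} for $\{0,1,2\}$. Keating and Kele\c{s} \cite{KK} then took entries in $[0,t]$ and subdiagonal $s>0$. They found the maximum absolute determinant in three ranges of $s/t$ and closed with eight questions about the remaining range and the maximizing matrices.

There is also relevant work on linear recurrences, which is not cited in \cite{KK}. The determinants in question solve recurrences with restricted coefficients; see \eqref{rec} below. Berenhaut and Lund \cite{BL} gave optimal bounds on the absolute value of such solutions for coefficient intervals that include zero. Berenhaut and Morton \cite{BM} treated negative coefficients of any size, and their bound translates into the maximum absolute determinant for $[0,t]$ and all $s>0$. We therefore claim no priority for the value of the maximum \emph{absolute} determinant on any interval containing zero, although we prove it again.

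We go further in three directions, which to our knowledge are new. First, we determine the two ends of the range of the determinant separately, provided that the lower end of the interval is at most $1$ after the subdiagonal is scaled to $1$. This covers $[0,t]$ for every $s\ne0$. Second, we find the maximum absolute determinant for all intervals, including positive ones, where an additional extremal matrix appears. Third, for $[0,t]$ and $s>0$ we determine every maximizing matrix. It matters that the entries share one interval: if each has its own, computing the range is NP-hard even for tridiagonal matrices \cite{CS}.

The proofs are self-contained. The rank-one sign patterns that we use are familiar from interval linear algebra \cite{Rohn}, and our exchange arguments are in the spirit of those for extremal continuants \cite{MS,Ram}.

\section{Results}

Following \cite{KK}, let $\G_s^{n\times n}(P)$ be the set of $n\times n$ upper Hessenberg matrices with subdiagonal entries $s$ and with entries from $P$ on and above the diagonal. We write $M_n$ for the maximum of $|\det A|$ over the set under discussion. The main results of \cite{KK} are as follows.

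\begin{theorem}[\cite{KK}]\label{thm:KK}
For $\G_s^{n\times n}([0,t])$ with $s,t>0$:
\begin{itemize}
\item[(i)] if $s\le t$, then $M_1=t$, $M_2=t^2$ and $M_n=tM_{n-1}+s^2M_{n-2}$;
\item[(ii)] if $n\ge4$ and $1\le s/t\le1+\epsilon(n)$, for some $\epsilon(n)>0$, then $M_n$ is given by the same recurrence started from $M_4=3s^2t^2$ and $M_5=s^4t+4s^2t^3$;
\item[(iii)] if $s/t>\frac45n^2$, then $M_n=s^{n-1}t+\fl{\frac n2}\fl{\frac{n-1}2}s^{n-3}t^3$.
\end{itemize}
\end{theorem}

We study a broader problem.

\begin{problem}\label{prob}
Given $s\neq0$ and a real interval $P$, what are the largest and smallest determinants in $\G_s^{n\times n}(P)$?
\end{problem}

\begin{remark}
The determinant is affine in each entry, so a finite population has the same extreme determinants as its convex hull. Also $\G_s^{n\times n}(P)=s\,\G_1^{n\times n}(s^{-1}P)$. It is therefore enough to consider $\G_1^{n\times n}([\alpha,\beta])$ with $\alpha<\beta$. We assume $n\ge3$ in all our results.
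\end{remark}

Put $u=1-\alpha$, $[0]=0$ and $[k]=1+u+\dots+u^{k-1}$. For each integer $\nu\ge0$ define a sequence $(E_n(\nu))_{n>\nu}$ by
\begin{equation}\label{defE}
\begin{gathered}
E_{\nu+1}(\nu)=\beta u^\nu+\beta(\beta^2-\alpha^2)\big[\fl{\nu/2}\big]\big[\ce{\nu/2}\big],\qquad
E_{\nu+2}(\nu)=\beta^2[\nu+1]-\alpha,\\
E_n(\nu)=\beta E_{n-1}(\nu)+uE_{n-2}(\nu)\qquad(n\ge\nu+3).
\end{gathered}
\end{equation}
We also need
\[
\omega_\nu=\beta^2\big[\fl{\nu/2}\big]\big[\ce{\nu/2}\big],\qquad
H_n=\beta-\alpha^2\sum_{k=0}^{n-2}(1-\beta)^k .
\]

\begin{theorem}\label{thm:range}
Let $n\ge3$, $\alpha<\beta$ and $\alpha\le1$. The determinants of the matrices in $\G_1^{n\times n}([\alpha,\beta])$ fill the smallest interval containing the following numbers.
\begin{itemize}
\item[(i)] If $\alpha+\beta>0$, the numbers are
\[
(-1)^{\mu}E_n(\mu)\quad\text{and}\quad(-1)^{\mu-1}E_n(\mu-1),
\]
together with $(-1)^{n-1}H_n$ if $0<\alpha<\beta<1$. Here $\mu\ge1$ is the largest integer with $\mu\le n-2$ and $\omega_\mu<1$.
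\item[(ii)] If $\alpha+\beta\le0$, the numbers are $\alpha(\alpha-1)^{n-1}$ and $\beta(\gamma-1)^{n-1}$, where $\gamma=\alpha$ if $\beta\ge0$ and $\gamma=\beta$ if $\beta<0$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:abs}
Let $n\ge3$ and $\alpha<\beta$, and consider $\G_1^{n\times n}([\alpha,\beta])$. If $\alpha+\beta\le0$, then $M_n=|\alpha|u^{n-1}$. If $\alpha+\beta>0$, let $q$ be the least positive integer with $\beta[q]\ge1$, and put $\nu=\min\{n-1,2q-2\}$. Then
\[
M_n=\begin{cases}\max\{E_n(\nu),H_n\}&\text{if }0<\alpha<\beta<1,\\ E_n(\nu)&\text{otherwise.}\end{cases}
\]
\end{theorem}

The integer $q$ exists: it is $1$ if $\alpha\ge1$, and otherwise $\beta[k]$ increases to $\infty$ or to $\beta/\alpha>1$. The term $H_n$ cannot be dropped. For example, in $\G_4^{3\times3}(\{1,2\})$ the two candidates are $4^3E_3(2)=24$ and $4^3H_3=26$.

Taking $\alpha=0$ and $\beta=t/s$ gives the following strengthening of Theorem \ref{thm:KK}.

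\begin{corollary}
Let $n\ge3$ and $s,t>0$. Define
\[
F_{\nu+1}(\nu)=s^\nu t+\fl{\nu^2/4}s^{\nu-2}t^3,\quad F_{\nu+2}(\nu)=(\nu+1)s^\nu t^2,\quad F_n(\nu)=tF_{n-1}(\nu)+s^2F_{n-2}(\nu),
\]
and let $\mu$ be the largest integer with $\mu\le n-2$ and $\fl{\mu^2/4}<(s/t)^2$. The largest determinant in $\G_s^{n\times n}([0,t])$ is $F_n(\nu)$ for the even $\nu\in\{\mu-1,\mu\}$, and the smallest is $-F_n(\nu)$ for the odd one. Moreover $M_n=F_n(\min\{n-1,2\ce{s/t}-2\})$.
\end{corollary}

We now describe the extremal matrices.

\begin{definition}\label{def:Z}
A \emph{sign sequence} is a vector $\xi=(\xi_0,\dots,\xi_n)\in\{\pm1\}^{n+1}$ with $\xi_0=1$. It defines a matrix $A(\xi)$ in our class, whose $(i,j)$ entry for $i\le j$ is the upper end of the interval if $\xi_{i-1}\ne\xi_j$, and the lower end otherwise. For $g,m,h\ge0$ with $g+m+h=n-1$, put
\[
\xi(g,m,h)=\big(1,\ \underbrace{-1,\dots,-1}_{g},\ \underbrace{-1,1,\dots,(-1)^m}_{m},\ \underbrace{(-1)^m,\dots,(-1)^m}_{h},\ (-1)^{m+1}\big).
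\]
For $0\le\nu\le n-1$, let $Z_{n,\nu}$ be the matrix of $\xi(\fl{\nu/2},n-1-\nu,\ce{\nu/2})$. Let $Z'_{n,\nu}$ be its reflection in the antidiagonal, which is obtained by exchanging $g$ and $h$.
\end{definition}

Note that $Z_{n,n-1}=Z_{n,n-3}$. For the interval $[0,t]$, the matrices called $U_n$, $U_n^{(rc)}$, $V_n$ and $W_n$ in \cite{KK} are $Z_{n,0}$, $Z_{n,2}$, $Z_{n,n-2}$ and $Z_{n,n-1}$ respectively.

\begin{theorem}\label{thm:max}
Let $n\ge3$, $s,t>0$, $x=s/t$ and $q=\ce{x}$. The matrices of maximum absolute determinant in $\G_s^{n\times n}([0,t])$ are exactly the $Z_{n,\nu}$ and $Z'_{n,\nu}$ with
\begin{itemize}
\item[(i)] $\nu=n-1$, if $x>\fl{n/2}$;
\item[(ii)] $\nu=2q-2$, if $x<\fl{n/2}$ and $x$ is not an integer;
\item[(iii)] $\nu\in\{2q-2,2q-1,2q\}$ and $\nu\le n-1$, if $x\le\fl{n/2}$ is an integer.
\end{itemize}
\end{theorem}

The following notation is used in all the proofs.

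\begin{notation}
Put $c=(\alpha+\beta)/2$ and $d=(\beta-\alpha)/2>0$. Given $A=(a_{ij})\in\G_1^{n\times n}([\alpha,\beta])$, let $B=(b_{ij})_{0\le i,j\le n}$ be strictly upper triangular with $b_{ij}=a_{i+1,j}$ for $i<j$. Let $G=(I+B)^{-1}$. For a fixed $\varepsilon\in\{\pm1\}$ put $z_i=G_{0i}$ and $w_j=\varepsilon G_{jn}$, so that
\begin{equation}\label{rec}
z_0=1,\quad z_k=-\sum_{i<k}z_ib_{ik};\qquad\quad w_n=\varepsilon,\quad w_k=-\sum_{j>k}b_{kj}w_j .
\end{equation}
Define $\Phi_\varepsilon(A)=\varepsilon(-1)^{n-1}\det A$, and call $A$ \emph{$\varepsilon$-extremal} if it maximizes $\Phi_\varepsilon$. Finally, let
\[
\Delta_k^\pm=\sum_{i\le k}(cz_i\pm d|z_i|).
\]
Since $|b_{ik}-c|\le d$, we always have
\begin{equation}\label{delta}
\Delta_{k-1}^-\le -z_k\le\Delta_{k-1}^+ .
\end{equation}
\end{notation}

Reflection in the antidiagonal preserves the class and the determinant, and it exchanges $z_k$ with $\varepsilon w_{n-k}$. We refer to this symmetry as \emph{reflection}.

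\begin{lemma}\label{lem:cut}
For every $0\le k<n$,
\begin{equation}\label{cut}
\Phi_\varepsilon(A)=-\varepsilon z_n=\sum_{i\le k<j}z_ib_{ij}w_j .
\end{equation}
If $A$ is $\varepsilon$-extremal, $i<j$ and $z_iw_j\ne0$, then $b_{ij}=c+d\sgn(z_iw_j)$.
\end{lemma}

\begin{proof}
Deleting the last row and first column of $I+B$ leaves $A$, so $z_n=(-1)^n\det A$ by the cofactor formula. Now split the indices into $\{0,\dots,k\}$ and $\{k+1,\dots,n\}$. The upper right block of the inverse of $\left[\begin{smallmatrix}X&Y\\0&W\end{smallmatrix}\right]$ is $-X^{-1}YW^{-1}$, which gives \eqref{cut}. The $z_i$ and $w_j$ occurring in \eqref{cut} do not depend on $Y$, and the last assertion follows.
\end{proof}

\section{Case I}

In this section $-\beta<\alpha<\min\{\beta,1\}$, so that $c$, $d$, $u$ and $\beta$ are positive. We first reduce the problem to sign sequences, then to the sequences $\xi(g,m,h)$, and finally we compare those.

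Let $C_n\in\G_1^{n\times n}([\alpha,\beta])$ have $\alpha$ in the first row and last column, except at position $(1,n)$, and $\beta$ in all other upper triangular positions. For this matrix \eqref{rec} gives $z_k=-\alpha(1-\beta)^{k-1}$ when $1\le k<n$. Hence $\Phi_1(C_n)=H_n$.

\begin{lemma}\label{lem:reduce}
Let $A$ be $\varepsilon$-extremal, with $z_kw_k\ne0$ for $1\le k<n$. Then either $A=A(\xi)$ for a sign sequence with $\xi_n=-\varepsilon$, or else $0<\alpha<\beta<1$, $\varepsilon=1$ and $A=C_n$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cut}, for $1\le k<n$ we have $z_k=-\Delta_{k-1}^+$ if $w_k>0$, and $z_k=-\Delta_{k-1}^-$ if $w_k<0$. Call such an index $k$ \emph{exceptional} if $z_kw_k>0$. If there is no exceptional index, then $A=A(\xi)$, where $\xi_i=\sgn z_i$ for $i<n$ and $\xi_n=-\varepsilon$. This is the case when $\alpha\le0$, because then $c\le d$ and $\Delta_k^-\le0\le\Delta_k^+$.

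Suppose that $0<\alpha<1$. If $z_k>0$, then $\Delta^+$ and $\Delta^-$ change by $\beta z_k$ and $\alpha z_k$ respectively at step $k$. If $z_k<0$, they change by $\alpha z_k$ and $\beta z_k$. Using \eqref{delta} and $\Delta_0^+=\beta$, we obtain
\begin{equation}\label{inv}
\Delta_k^+\ge u\Delta_{k-1}^+>0,\qquad\text{and}\qquad \Delta_{k-1}^-\le0\ \Longrightarrow\ \Delta_k^-\le u\Delta_{k-1}^-\le0 .
\end{equation}

Let $k$ be exceptional. By the first part of \eqref{inv}, $w_k>0$ would force $z_k<0$. So $w_k<0$ and $z_k=-\Delta_{k-1}^-<0$, whence
\[
\Delta_{k-1}^->0,\qquad \Delta_k^-=(1-\beta)\Delta_{k-1}^- .
\]
Reflection gives $\varepsilon w_k<0$, so $\varepsilon=1$. It also gives $\widetilde\Delta_k>0$, where $\widetilde\Delta_k=\sum_{j>k}(cw_j-d|w_j|)$.

If $\beta\ge1$, then $\Delta_1^-=\alpha+\beta z_1\le\alpha(1-\beta)\le0$, so \eqref{inv} forces $k=1$. Reflection forces $k=n-1$ as well, which contradicts $n\ge3$.

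Thus $\beta<1$ and $\Delta_k^->0$. If $k\le n-2$, then $z_{k+1}<0$ by \eqref{delta}. The reflection of \eqref{inv} gives $\widetilde\Delta_{k+1}>0$, and that of \eqref{delta} then gives $w_{k+1}<0$. So $k+1$ is exceptional. By reflection so is $k-1$, if $k\ge2$. Hence $z_k,w_k<0$ for all $1\le k<n$, and $A=C_n$ by Lemma \ref{lem:cut}.
\end{proof}

For a sign sequence $\xi$ we write $\Phi(\xi)=\Phi_{\varepsilon}(A(\xi))$, where $\varepsilon=-\xi_n$.

\begin{corollary}\label{cor:reduce}
The maximum of $\Phi_\varepsilon$ is the largest $\Phi(\xi)$ with $\xi_n=-\varepsilon$, unless $\varepsilon=1$ and $0<\alpha<\beta<1$. In that case it is the larger of this number and $H_n$.
\end{corollary}

\begin{proof}
Suppose first that $\alpha$ and $\beta$ are algebraically independent over $\mathbb Q$. Take an $\varepsilon$-extremal matrix with all $b_{ij}\in\{\alpha,\beta\}$ for $i<j$. For $1\le k<n$, the numbers $z_k$ and $w_k$ are integer polynomials in $\alpha,\beta$ with linear parts $-b_{0k}$ and $-\varepsilon b_{kn}$. They are therefore nonzero, and Lemma \ref{lem:reduce} applies.

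Both sides of the claimed equality are maxima of finitely many polynomials in $\alpha,\beta$. Algebraically independent pairs are dense in the region $0<\alpha<\beta<1$ and in the rest of Case I, so the general statement follows by continuity.
\end{proof}

Next we express $\Phi(\xi)$ through $2\times2$ matrices. For $A(\xi)$ we have $b_{ij}=c-d\xi_i\xi_j$. Put
\[
S_k=\sum_{i\le k}z_i,\quad T_k=\sum_{i\le k}\xi_iz_i,\quad \Sigma_k=\sum_{j>k}w_j,\quad \Theta_k=-\sum_{j>k}\xi_jw_j,\quad
R_{\pm1}=\begin{bmatrix}1-c&\pm d\\ \mp c&1+d\end{bmatrix}.
\]
Then $(S_0,T_0)=(1,1)$ and $(\Sigma_{n-1},\Theta_{n-1})=(\varepsilon,1)$. Equations \eqref{rec} and \eqref{cut} become
\begin{equation}\label{transfer}
\begin{bmatrix}S_k\\T_k\end{bmatrix}=R_{\xi_k}\begin{bmatrix}S_{k-1}\\T_{k-1}\end{bmatrix},\qquad
\begin{bmatrix}\Sigma_{k-1}\\ \Theta_{k-1}\end{bmatrix}=R_{-\xi_k}\begin{bmatrix}\Sigma_k\\ \Theta_k\end{bmatrix},\qquad
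\Phi(\xi)=cS_k\Sigma_k+dT_k\Theta_k .
\end{equation}
Let
\[
D=\diag(c,d),\qquad K=\diag(-1,1),\qquad Q=KR_{-1}=R_1K=\begin{bmatrix}c-1&d\\c&1+d\end{bmatrix}.
\]
The matrix $DQ$ is symmetric, and $Q^2=\beta Q+uI$ by the Cayley--Hamilton theorem.

The action of $Q$ on ratios is
\[
\chi(p)=\frac{d+(c-1)p}{1+d+cp}.
\]
On $[-1,1]$ the denominator is at least $u$, and $\chi'(p)=-u/(1+d+cp)^2<0$. Also $\chi(-1)=1$, $\chi(0)>0$ and $\chi(1)=(\beta-1)/(\beta+1)>-1$. So $\chi$ maps $[-1,1]$ into itself and has a unique fixed point $p^*$ there, with $p^*>0$. We shall use the inequalities
\begin{equation}\label{chi}
\chi(-p)>p\quad(-1\le p\le0),\qquad\qquad \chi(\chi(p))>p\quad(-1\le p<p^*).
\end{equation}
The first follows from $\chi(-p)-p=(1-p)(d-cp)/(1+d-cp)$. For the second, $Q^2=\beta Q+uI$ has the same eigenvectors as $Q$. Hence $p^*$ is the only fixed point of $\chi\circ\chi$ in $[-1,1]$, while $\chi(\chi(-1))>-1$.

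By induction from \eqref{transfer}, $T_k$ and $\Theta_k$ are positive, the ratios $p_k=S_k/T_k$ and $r_k=-\Sigma_k/\Theta_k$ lie in $[-1,1]$, and
\begin{equation}\label{ratios}
p_k=\xi_k\,\chi(-\xi_kp_{k-1}),\qquad r_{k-1}=\xi_k\,\chi(-\xi_kr_k),\qquad p_0=1,\quad r_{n-1}=-\varepsilon .
\end{equation}
A direct calculation gives
\[
D(R_1-R_{-1})=2cd\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
D(R_1R_{-1}-R_{-1}R_1)=2cd\beta\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Consequently, changing the single sign $\xi_k$, where $1\le k\le n-1$, adds to $\Phi$ the amount
\begin{equation}\label{one}
2cd\,T_{k-1}\Theta_k\,\xi_k(p_{k-1}+r_k).
\end{equation}
If $1\le k\le n-2$ and $\xi_{k+1}=-\xi_k$, then exchanging these two signs adds
\begin{equation}\label{two}
2cd\beta\,T_{k-1}\Theta_{k+1}\,\xi_k(p_{k-1}-r_{k+1}).
\end{equation}

A \emph{run} is a maximal block of equal consecutive terms among $\xi_1,\dots,\xi_{n-1}$. It is \emph{interior} if it is neither the first run nor the last. The next lemma is the main step.

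\begin{lemma}\label{lem:runs}
Suppose that $\xi$ maximizes $\Phi$ among sign sequences with the same $\xi_n$, and that $\xi_j,\dots,\xi_l$ is an interior run with $j<l$. Then $l=j+1$ and $S_j\Sigma_j<0$. Moreover, changing either one of $\xi_j,\xi_{j+1}$ leaves $\Phi$ unchanged.
\end{lemma}

\begin{proof}
The recursions in \eqref{ratios} and the quantities \eqref{one} and \eqref{two} are unchanged when all $\xi_k$, $p_k$ and $r_k$ are negated. We shall not use the values of $p_0$ and $r_{n-1}$. So we may assume that the run consists of $1$'s, with $\xi_{j-1}=\xi_{l+1}=-1$.

By maximality, \eqref{one} and \eqref{two} are never positive. Applying \eqref{two} with $k=j-1$ and $k=l$ gives
\begin{equation}\label{ends}
r_j\le p_{j-2},\qquad p_{l-1}\le r_{l+1}.
\end{equation}
Applying \eqref{one} with $k=l$ and $k=j$, and using that $\chi$ decreases, gives
\[
p_{l-1}\le-r_l=\chi(r_{l+1})\le\chi(p_{l-1}),\qquad r_j\le-p_{j-1}=\chi(p_{j-2})\le\chi(r_j).
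\]
Therefore $p_{l-1}\le p^*$ and $r_j\le p^*$.

Suppose that $j\le i\le l-1$ and $p_i\le p^*$. From $p_i=\chi(-p_{i-1})$ we get $p_{i-1}\le-p^*$, and then $p_{i-1}<p_i$ by \eqref{chi}. Descending from $i=l-1$, we find that $p_j<\dots<p_{l-1}$ and $p_{j-1}\le-p^*$. Since $p_{j-1}=-\chi(p_{j-2})$, it follows that $p_{j-2}\le p^*$. By \eqref{chi} again,
\[
p_{j-2}\le\chi(\chi(p_{j-2}))=p_j\le p_{l-1},
\]
and equality holds throughout only if $p_{j-2}=p^*$ and $l=j+1$.

The same argument read from right to left, starting from $r_j\le p^*$, gives $r_{l+1}\le r_j$. Together with \eqref{ends} this closes a cycle:
\[
r_j\le p_{j-2}\le p_{l-1}\le r_{l+1}\le r_j .
\]
So $l=j+1$, and all four numbers equal $p^*$. Then $p_j=r_j=p^*$, which gives $S_j\Sigma_j<0$. Also $p_{j-1}=r_{j+1}=-p^*$, so \eqref{one} vanishes for $k=j$ and for $k=j+1$.
\end{proof}

\begin{lemma}\label{lem:shape}
Among sign sequences with $\xi_n=-\varepsilon$, the maximum of $\Phi$ is attained at some $\xi(g,m,h)$ with $m\ge1$ and $(-1)^m=\varepsilon$.
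\end{lemma}

\begin{proof}
Since $p_0=1$ and $r_{n-1}=-\varepsilon$, formula \eqref{one} shows that setting $\xi_1=-1$ or $\xi_{n-1}=\varepsilon$ never decreases $\Phi$. Among the maximizers with both properties, choose one minimizing $\sum_k(-1)^k\xi_k$.

If it had an interior run of length at least $2$, then one of the two changes allowed by Lemma \ref{lem:runs} would lower this sum. So all its interior runs have length $1$. A sequence with these properties is $\xi(g,m,h)$, where $m$ is its number of runs.
\end{proof}

It remains to compare the sequences $\xi(g,m,h)$. Put
\[
v_g=(1-\beta[g],\,1+\beta[g])^{\mathsf T},\qquad E(g,m,h)=v_h^{\mathsf T}DQ^mv_g .
\]
The matrix $DQ^m$ is symmetric, so $E(g,m,h)=E(h,m,g)$. Its off-diagonal entry is $cd\,\phi_m$, where $\phi_0=0$, $\phi_1=1$ and $\phi_m=\beta\phi_{m-1}+u\phi_{m-2}$. In particular $\phi_m>0$ for $m\ge1$.

\begin{lemma}\label{lem:values}
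We have $\Phi(\xi(g,m,h))=E(g,m,h)$. For $0\le\nu\le n-1$,
\begin{equation}\label{detZ}
E\big(\fl{\nu/2},n-1-\nu,\ce{\nu/2}\big)=E_n(\nu),\qquad \det Z_{n,\nu}=(-1)^\nu E_n(\nu).
\end{equation}
Furthermore, whenever all arguments are nonnegative,
\begin{align}
E(g,m+1,h-1)-E(g-1,m+1,h)&=4cd\,\phi_m\,\beta([h]-[g]),\label{id1}\\
E(g,m,h)-E(g-1,m+2,h-1)&=4cd\,\phi_m\,(1-\beta^2[g][h]),\label{id2}\\
E(g,m,h)-E(g-1,m+1,h)&=2c\,(1-\beta[g])\,(Q^mv_h)_1 .\label{id3}
\end{align}
These are polynomial identities, so they hold for all $\alpha<\beta$.
\end{lemma}

\begin{proof}
Since $[g]=1+u[g-1]$, we have $R_{-1}v_{g-1}=v_g$, that is, $Qv_{g-1}=Kv_g$. Apply \eqref{transfer} with $k=g+m$. We get $(S_k,T_k)^{\mathsf T}=K^mQ^mv_g$ and $(\Sigma_k,\Theta_k)^{\mathsf T}=K^mv_h$, which proves the first assertion.

Using $\alpha[g]=1-u^g$ and $[g]+[h]-\alpha[g][h]=[g+h]$, we compute
\[
E(g,0,h)=\beta u^{g+h}+\beta(\beta^2-\alpha^2)[g][h],\qquad E(g,1,h)=\beta^2[g+h+1]-\alpha .
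\]
With $Q^2=\beta Q+uI$ this recovers \eqref{defE}. The sign of $\det Z_{n,\nu}$ comes from $\varepsilon=(-1)^{n-1-\nu}$.

Finally, put $X=DQ^m$. The left sides of \eqref{id1}, \eqref{id2} and \eqref{id3} are, respectively,
\[
v_h^{\mathsf T}(KX-XK)v_g,\qquad v_h^{\mathsf T}(X-KXK)v_g,\qquad v_h^{\mathsf T}X(I-K)v_g .
\]
Multiplying out gives the right sides.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range} in Case I]
Fix $\nu=g+h\le n-2$, so that $m\ge1$. The sequence $[k]$ is strictly increasing. By \eqref{id1}, if $m\ge2$ then $E(g,m,h)$ is largest exactly when $|g-h|\le1$. If $m=1$, the sequence $\xi(g,1,h)$ depends only on $g+h$. In both cases the largest value is $E_n(\nu)$.

By \eqref{id2},
\begin{equation}\label{step}
E_n(\nu)-E_n(\nu-2)=4cd\,\phi_{n-1-\nu}\,(1-\omega_\nu)\qquad(2\le\nu\le n-1).
\end{equation}
Now $0=\omega_0=\omega_1<\omega_2<\cdots$. So within each parity class of $\{0,\dots,n-2\}$, the maximum of $E_n(\nu)$ is attained at the last $\nu$ with $\omega_\nu<1$. These two indices are $\mu-1$ and $\mu$.

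By Corollary \ref{cor:reduce} and Lemma \ref{lem:shape}, each of the two extreme determinants is attained by $Z_{n,\mu-1}$ or $Z_{n,\mu}$, or by $C_n$ when $0<\alpha<\beta<1$. The class is connected, so every intermediate value occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:abs} in Case I]
We have $M_n=\max\{\max\Phi_1,\max\Phi_{-1}\}$. By the preceding proof, it remains to find the larger of $E_n(\mu-1)$ and $E_n(\mu)$. Note that $\omega_{2q-2}<1\le\omega_{2q}$.

If $n\le2q-1$, then $\mu=n-2$, and $E_n(n-3)=E_n(n-1)$ by \eqref{step}. Take $g=\ce{(n-1)/2}$ and $h=\fl{(n-1)/2}$, both of which are less than $q$. Then \eqref{id3} gives
\begin{equation}\label{small}
E_n(n-1)-E_n(n-2)=2c(1-\beta[g])(1-\beta[h])>0 .
\end{equation}

If $n\ge2q$, then $\mu\in\{2q-2,2q-1\}$. Put $m=n+1-2q$ and $\sigma_i=(Q^iv_{q-1})_1$. Then
\[
\sigma_0=1-\beta[q-1]>0,\qquad\sigma_1=\beta[q]-1\ge0,\qquad\sigma_i=\beta\sigma_{i-1}+u\sigma_{i-2},
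\]
so every $\sigma_i$ is nonnegative. By \eqref{id3},
\begin{equation}\label{large}
E_n(2q-2)-E_n(2q-1)=2c\,\sigma_1\sigma_{m-1},\qquad E_n(2q-2)-E_n(2q-3)=2c\,\sigma_0\sigma_m,
\end{equation}
where the second identity is needed only for $q\ge2$. Hence the larger value is $E_n(2q-2)$.
\end{proof}

\section{Case II}

We turn to the remaining intervals, those with $\alpha+\beta\le0$ or $\alpha\ge1$. Direct estimates suffice here.

\begin{lemma}\label{lem:neg}
If $\alpha+\beta\le0$, then the minimum of $-z_n=(-1)^{n-1}\det A$ is $\alpha u^{n-1}$. Its maximum is $\beta u^{n-1}$ if $\beta\ge0$, and $\beta(1-\beta)^{n-1}$ if $\beta<0$.
\end{lemma}

\begin{proof}
If all upper triangular entries equal $\gamma$, then $-z_k=\gamma(1-\gamma)^{k-1}$ for $k\ge1$. In general $|b_{ij}|\le-\alpha$, so \eqref{rec} gives $|z_k|\le-\alpha u^{k-1}$. This settles the minimum.

If $\beta<0$, then $z_n$ is a polynomial with nonnegative coefficients in the positive numbers $-b_{ij}$. So $-z_n$ is largest when all of them equal $-\beta$.

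Let $\beta\ge0$. Since $c\le0$,
\[
\beta\Delta_k^--\alpha\Delta_k^+=2cd\sum_{i\le k}(z_i-|z_i|)\ge0 .
\]
By \eqref{delta}, the increment $\Delta_k^+-\Delta_{k-1}^+$ is therefore at most $-\alpha\Delta_{k-1}^+$. Indeed, it equals $\alpha z_k\le-\alpha\Delta_{k-1}^+$ if $z_k<0$, and $\beta z_k\le-\beta\Delta_{k-1}^-\le-\alpha\Delta_{k-1}^+$ if $z_k\ge0$. Hence $-z_n\le\Delta_{n-1}^+\le\beta u^{n-1}$. Equality holds when the last column consists of $\beta$'s and all other upper triangular entries are $\alpha$.
\end{proof}

\begin{lemma}\label{lem:big}
If $\alpha\ge1$, then $M_n=E_n(0)$.
\end{lemma}

\begin{proof}
For any matrix in the class put $S_k=\sum_{i\le k}z_i$ and $\overline T_k=\sum_{i\le k}|z_i|$. Then $|z_k+cS_{k-1}|\le d\,\overline T_{k-1}$. Since $c\ge1$,
\[
|S_k|\le(c-1)|S_{k-1}|+d\,\overline T_{k-1},\qquad \overline T_k\le c|S_{k-1}|+(1+d)\overline T_{k-1}.
\]
The matrix $Q$ is now nonnegative, so these inequalities can be iterated. We obtain
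\[
|z_n|\le c|S_{n-1}|+d\,\overline T_{n-1}\le v_0^{\mathsf T}DQ^{n-1}v_0=E_n(0).
\]
By \eqref{detZ}, the matrix $Z_{n,0}$ attains this bound.
\end{proof}

Lemmas \ref{lem:neg} and \ref{lem:big} complete the proof of Theorem \ref{thm:abs}, and Lemma \ref{lem:neg} proves Theorem \ref{thm:range}(ii). Only $\alpha=1$ is left in Theorem \ref{thm:range}(i). There $\beta>1$, so $\mu=1$ for this $\beta$ and every $\alpha\le1$. The result follows from Case I on letting $\alpha$ increase to $1$.

\section{Case III}

Finally we return to the interval $[0,t]$ with $s>0$ and determine all maximizing matrices. After scaling we have $\alpha=0$, $\beta=1/x$, $[k]=k$ and $q=\ce{x}$, and the results of Case I apply. The limiting argument in Corollary \ref{cor:reduce} says nothing about uniqueness, so we replace it by the following lemma.

\begin{lemma}\label{lem:nonzero}
If $\alpha=0$ and $\Phi_\varepsilon(A)=M_n$, then $z_kw_k\ne0$ for $1\le k<n$.
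\end{lemma}

\begin{proof}
By reflection it is enough to exclude $w_k=0$. Suppose that $w_k=0$. Let $P$ and $N$ be the sums of the positive parts and of the negative parts of $z_0,\dots,z_{k-1}$, so that $P\ge1$ and $N\ge0$. Define $P'$ and $N'$ in the same way from $w_{k+1},\dots,w_n$.

By \eqref{cut} with $k-1$ in place of $k$, we may alter $b_{0k},\dots,b_{k-1,k}$ freely without changing $\Phi_\varepsilon$. This leaves $P,N,P',N'$ unchanged, and lets $z_k$ take any value in $[-\beta P,\beta N]$. Each resulting matrix is $\varepsilon$-extremal, so Lemma \ref{lem:cut} gives
\[
M_n=\beta\big(P+\max\{z_k,0\}\big)P'+\beta\big(N+\max\{-z_k,0\}\big)N'
\]
for all these values of $z_k$. It follows that $N'=0$. Then $w_n=1$, so $P'\ge1$, and hence $N=0$ as well.

Since $B\ge0$, equation \eqref{rec} now forces $z_i=0$ for $0<i<k$ and $w_j=0$ for $k<j<n$. Thus $P=P'=1$ and $M_n=\beta$. This contradicts $M_n\ge E(1,0,n-2)=\beta+(n-2)\beta^3$.
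\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $|\det A|=M_n$, and choose $\varepsilon$ with $\Phi_\varepsilon(A)=M_n$. By Lemmas \ref{lem:nonzero} and \ref{lem:reduce}, $A=A(\xi)$ with $\xi_n=-\varepsilon$. Since $z_1=-b_{01}$ and $w_{n-1}=-\varepsilon b_{n-1,n}$ are nonzero, we have $\xi_1=-1$ and $\xi_{n-1}=\varepsilon$.

Negating $\xi_{j+1},\dots,\xi_n$ changes the sign of $\Sigma_j$ and preserves $S_j$, $T_j$ and $\Theta_j$. No sign sequence has $\Phi>M_n$, so \eqref{transfer} gives $S_j\Sigma_j\ge0$ for all $j$. By Lemma \ref{lem:runs}, every interior run therefore has length $1$, and $\xi=\xi(g,m,h)$ with $m\ge1$. By \eqref{id1} we may take $|g-h|\le1$. Hence the maximizers are exactly the $Z_{n,\nu}$ and $Z'_{n,\nu}$ with $\nu\le n-2$ and $E_n(\nu)=M_n$. We identify these $\nu$ from \eqref{step}, in which $\omega_\nu=\fl{\nu^2/4}/x^2$.

(i) Here $n\le2q-1$. The maxima in the two parity classes occur only at $n-3$ and $n-2$. The first is strictly larger by \eqref{small}, and $Z_{n,n-3}=Z_{n,n-1}$.

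(ii) Here $n\ge2q$ and $\omega_{2q-2}<1<\omega_{2q}$, so the even maximum occurs only at $2q-2$. All $\sigma_i$ are positive, so the odd maximum is strictly smaller by \eqref{large}.

(iii) Here $\omega_{2q-1}<\omega_{2q}=1$. The even maximum occurs at $2q-2$, and also at $2q$ if $2q\le n-2$. The odd maximum occurs only at $2q-1$, or only at $n-3$ if $n=2q$. Since $\sigma_1=0$, the two maxima are equal by \eqref{large} and $E_n(n-1)=E_n(n-3)$. The identity $Z_{n,n-1}=Z_{n,n-3}$ brings this list into the stated form.
\end{proof}

We can now answer the questions in Section 6 of \cite{KK}, whose numbers are given in parentheses.

\begin{corollary}
Let $n\ge4$, $s,t>0$ and $x=s/t$, and consider the matrices of maximum absolute determinant in $\G_s^{n\times n}([0,t])$.
\begin{itemize}
\item[(a)] \textup{(1, 3, 6)} Their patterns are constant between consecutive integer values of $x$. The patterns on the two sides of a positive integer differ exactly when that integer is at most $n/2$ for even $n$, or at most $(n-3)/2$ for odd $n$.
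\item[(b)] \textup{(2, 4)} For $n\neq5$, the matrix $U_n^{(rc)}$ is a maximizer exactly when $1\le x\le2$. For $n=5$ it is a maximizer exactly when $x\ge1$.
\item[(c)] \textup{(5)} For odd $n$, the formula in Theorem \ref{thm:KK}(iii) holds exactly when $x\ge(n-3)/2$. For even $n$, it holds exactly when $x\ge n/2$ or $x=n/2-1$.
\item[(d)] \textup{(7)} Maximizers of the same order need not have the same number of upper triangular entries equal to $t$.
\item[(e)] \textup{(8)} All nonzero terms in the permutation expansion of the determinant of a maximizer have the same sign.
\end{itemize}
\end{corollary}

\begin{proof}
The first row of $A(\xi)$ determines $\xi$. For $\nu\le n-2$, the sequence defining $Z_{n,\nu}$ or $Z'_{n,\nu}$ has $n-\nu$ sign changes, so different such $\nu$ give different patterns. Parts (a)--(c) can now be read off from Theorem \ref{thm:max}, using $U_n^{(rc)}=Z_{n,2}$ and $Z_{n,n-1}=Z_{n,n-3}$.

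For (d), take $n=6$. The maximizer for $0<x<1$ is $Z_{6,0}$, with twelve such entries. The maximizer for $2<x<3$ is $Z_{6,4}$, with ten.

For (e), the terms of the determinant of $A\in\G_s^{n\times n}([0,t])$ are
\[
(-s)^{n-k}\prod_{l=1}^k a_{i_{l-1}+1,\,i_l},\qquad 0=i_0<i_1<\dots<i_k=n .
\]
For $A(\xi)$ such a term is nonzero only if $\xi_{i_0},\dots,\xi_{i_k}$ alternate. This forces $(-1)^k=\xi_n$.
\end{proof}

\section{Concluding Remarks}

For $n\ge3$, the maximum absolute determinant is now known for every real interval and every nonzero real constant subdiagonal (Theorem \ref{thm:abs}). Both extreme determinants are known when the normalized interval has $\alpha\le1$ (Theorem \ref{thm:range}). For $[0,t]$ and $s>0$, the threshold of order $n^2$ in Theorem \ref{thm:KK}(iii) is replaced by an exact one of order $n$, and all maximizers are known (Theorem \ref{thm:max}). One part of Problem \ref{prob} is not solved here, and we list it first among the following questions.

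\begin{itemize}
\item[1.] What is the smallest determinant in $\G_1^{n\times n}([\alpha,\beta])$ when $\alpha>1$? Lemma \ref{lem:big} gives only the largest, and the proofs in Case I use $u>0$.
\item[2.] Is there a simple description of the part of the triangle $0<\alpha<\beta<1$ in which $C_n$ has the maximum absolute determinant?
\item[3.] What happens when the subdiagonal is a non-real constant, such as a root of unity as in \cite{Chan}?
\end{itemize}

\end{document}
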